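\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\begin{center}
{\large\bf Sum rules, Gaussian fluctuations and rigidity for\\
one-component plasmas with a growing power law potential}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Forrester and Honner noted that a classical fluid imitating the zeros of complex
random polynomials would need the pair potential $r^2\log r$, and doubted that
such a fluid could be stable. We construct it with periodic boundary conditions.
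More generally, we treat the periodic plasma in $\R^d$ whose pair potential has
Fourier transform $|k|^{-\alpha}$, for all $\alpha>d$ and all inverse
temperatures $\beta>0$. Every infinite volume limit obeys the sum rule
$S(k)\sim|k|^\alpha/\beta$, in total variation on small balls, and its smooth
linear statistics are asymptotically Gaussian. The particles outside a bounded
set determine the multipole moments inside up to order
$\lfloor(\alpha-d)/2\rfloor$, and impose no other constraint. For $d=2$ almost
every ergodic component of a limit has these properties and is mixing. Thus every
finite order of rigidity is attained exactly by a stationary, mixing Gibbs point
process in the plane.
\end{quote}

\section{Introduction}
Let the $a_j$ be independent standard complex Gaussians. As the degree grows, the
zeros of $\sum_{j\le N}a_jz^j/\sqrt{j!}$ converge to a stationary point process.
Using Hannay's formula for the two-point function \cite{Ha}, Forrester and Honner
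\cite{FH} compared this process with the two-dimensional one-component plasma.
The structure factor $S(k)$ of the plasma vanishes like $|k|^2$, but that of the
zeros vanishes like $|k|^4$. To interpret this they gave a linear response
argument, according to which a pair potential with Fourier transform
$|k|^{-\alpha}$ should produce
\begin{equation}\label{pred}
S(k)\sim |k|^\alpha/\beta,\qquad k\to0 .
\end{equation}
A fluid imitating the zeros would then have $\alpha=4$, that is, the potential
$r^2\log r/8\pi$. They considered its thermodynamic stability unlikely
\cite[\S4.1]{FH}. Our purpose is to construct this fluid and its analogues for
all $\alpha>d$, to prove (\ref{pred}), and to see how far the resemblance to the
zeros goes.

Fix $d\ge1$, $\alpha>d$ and $\beta>0$. Place $N=L^d$ particles on the torus
$\R^d/L\mathbb Z^d$. Let $\rho$ be their counting measure, extended periodically
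to $\R^d$, and let $\nu=\rho-dx$ be the charge density. The energy is
\begin{equation}\label{H}
H=\frac1{2N}\sum_{0\ne k\in(2\pi/L)\mathbb Z^d}|k|^{-\alpha}
\Big|\sum_{j=1}^Ne^{-ik\cdot x_j}\Big|^2 .
\end{equation}
This is the periodic Riesz gas of exponent $s=d-\alpha<0$ with a neutralizing
background. The underlying potential is a multiple of $r^{\alpha-d}$, with an
extra factor $\log r$ when $\alpha-d$ is an even integer. Let $P_N$ have density
$e^{-\beta H}/Z_N$ with respect to $N$ independent uniform points. A \emph{limit
state} is a limit of the law of $\rho$ along a sequence $N\to\infty$, tested
against bounded measurable functions of the configuration in a bounded set. We
write $B_r$ for the ball of radius $r$ about the origin.

\begin{theorem}\label{t1}
One has $e^{-CN}\le Z_N\le1$, and every sequence $N\to\infty$ has a subsequence
along which a limit state exists. Every limit state $P$ is a simple stationary
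point process of unit density. Its particle counts have finite moments of all
orders, and
$$P(\rho(B_\ell)=0)\le Ce^{-c\ell^{d+\alpha}}.$$
\end{theorem}

The structure factor is in general a measure, defined by
$\E|\nu(f)|^2=(2\pi)^{-d}\int|\hat f|^2dS$, where
$\hat f(k)=\int f(x)e^{-ik\cdot x}dx$. Put $\gamma=\min(1/20,(\alpha-d)/4)$.

\begin{theorem}\label{t2}
In every limit state
\begin{equation}\label{sum}
\int_{|k|<\kappa}\big|S(dk)-\beta^{-1}|k|^\alpha dk\big|\le
C\kappa^{d+\alpha+\gamma},\qquad 0<\kappa\le1 .
\end{equation}
For each real Schwartz function $f$, the variable
$\ell^{(\alpha-d)/2}\nu(f(\cdot/\ell))$ converges in law as $\ell\to\infty$,
together with its variance, to a centred Gaussian of variance
$$\frac1{\beta(2\pi)^d}\int|k|^\alpha|\hat f(k)|^2dk .$$
Also ${\rm Var}\,\rho(B_\ell)\le C\ell^{d-1}$.
\end{theorem}

\begin{theorem}\label{t3}
Let $p=\lfloor(\alpha-d)/2\rfloor$, and let $\Lambda$ be a bounded Borel set. In
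every limit state, the configuration outside $\Lambda$ almost surely determines
the moments $\int_\Lambda x^a\,d\rho$ with $|a|\le p$. Given that configuration,
the law of the particles in $\Lambda$ is mutually absolutely continuous with a
Poisson process in $\Lambda$ conditioned to have these moments. Its density is
proportional to $e^{-\beta W}$, where $W$ is the relative energy defined in
Section 5.2.
\end{theorem}

\begin{theorem}\label{t4}
Almost every ergodic component of a limit state satisfies the conclusions of
Theorems \ref{t2} and \ref{t3}, with $\gamma/2$ in place of $\gamma$ and with
constants depending on the component. If $d=2$, almost every component has a
trivial tail $\sigma$-field. It is therefore mixing, and has no Bragg peaks.
\end{theorem}

Take $d=2$, $\alpha=4$ and $\beta=16\pi^2/\zeta(3)$. The Gaussian limit in
Theorem \ref{t2} is then the one which holds for the zeros at unit density
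\cite{FH,ST1}.\footnote{At density $1/\pi$ the coefficient of $|k|^4$ for the
zeros is $\zeta(3)/16\pi$. The value printed in \cite[\S4.2]{FH} is twice this.}
Theorem \ref{t3} says that the number and the centre of mass of the particles in
$\Lambda$ are rigid, and that all else is free. Ghosh and Peres \cite{GP} proved
the same for the zeros, and called the second property tolerance. The two
processes nevertheless differ, since for the zeros the logarithm of the hole
probability has order $-\ell^4$ \cite{ST3}.

The boundary condition matters. For a neutral system in a planar container,
replacing $r^2\log r$ by $r^2\log(r/a)$ adds $(\log a)|\int x\,d\nu|^2$ to the
energy. Comparing $a=1$ with $a=L$ shows that the bare potential gives polarized
configurations an energy of order $-N^3\log N$. For that model the doubt in
\cite{FH} is justified. This dipole term is absent from (\ref{H}).

Previous work on Riesz gases concerns $s>-2$; see the review \cite{Le}. Gaussian
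fluctuations of the planar Coulomb gas were proved in \cite{LS,BBNY}, and local
laws and fluctuations for $d-2<s<d$, $s\ge0$, are studied in \cite{PS}. Gibbs
equations and number rigidity for various $s\ge0$ are treated in
\cite{DHLM,DV,Leb}, and negative exponents on the line in \cite{DD,Pe}. We know
of no earlier construction of infinite volume states for $s\le-2$, nor of a proof
of (\ref{sum}) for any $s<0$ when $d\ge2$.

Ghosh and Krishnapur \cite{GK} realized every order of rigidity by zeros of
Gaussian entire functions, but their examples of higher order are not stationary.
Lachi\`eze-Rey \cite{LR} gave spectral criteria for rigidity and raised the
problem of finding disordered stationary examples beyond $|k|^4$. Stationary
processes whose structure factor vanishes to high order have been built from
tilings and clusters \cite{GJT,LR,LK}, and maximally rigid ones from general
ergodic actions \cite{Bj}. To our knowledge, Theorem \ref{t4} gives the first
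mixing processes which are rigid to an order $p\ge2$ and tolerant beyond it.

The obstacle at $s=-2$ is simple to describe. Displacing one particle creates a
dipole, whose energy contains $\int_{|k|<1}|k|^{2-\alpha}dk$. This is infinite
for $\alpha\ge d+2$. We therefore use moves which depend on the configuration and
conserve many multipole moments exactly. The surrounding strategy has precedents.
Induction over length scales is used for Coulomb gases in \cite{AS}, fluctuations
are derived from a change of variables in \cite{Jo,LS,BBNY}, and moments are
matched cell by cell in \cite{GJT}.

Section 2 bounds the partition function and introduces a norm for the charge
density. Section 3 shows that large fluctuations of the density are very
unlikely, which completes Theorem \ref{t1}. Theorems \ref{t2}, \ref{t3} and
\ref{t4} are proved in Sections 4, 5 and 6 respectively.

\section{The energy and its stability}
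Throughout we put
$$\sigma=\alpha/2,\qquad b=(d+\alpha)/2,\qquad m=\lceil3\alpha\rceil,\qquad
Q=(-\tfrac12,\tfrac12)^d .$$
Note that $\sigma>d/2$ and $b<\alpha$. A compactly supported function or measure
is \emph{balanced} if it annihilates the polynomials of degree at most $m$.
Constants $c,C>0$ never depend on $N$ or on the length scale $\ell$.

\subsection{Decomposition into length scales}
Choose a radial $\psi\ge0$ in $C_c^\infty(B_{1/2})$ with
$\int_0^\infty t^{\alpha-1}\hat\psi(tk)^2dt=|k|^{-\alpha}$, and put
$\psi_t=t^{-d}\psi(\cdot/t)$. Then
\begin{equation}\label{scales}
H=\frac12\int_0^\infty t^{\alpha-1}\int_{LQ}(\psi_t*\nu)^2\,dx\,dt .
\end{equation}
The truncated potential $v_R=\int_0^Rt^{\alpha-1}\psi_t*\psi_t\,dt$ is
continuous, smooth away from the origin and supported in $B_R$. For every $n$,
\begin{equation}\label{trunc}
0\le|k|^{-\alpha}-\hat v_R(k)\le C_n|k|^{-\alpha}(1+R|k|)^{-n}.
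\end{equation}
The function $\hat v_1$ is a smooth symbol of order $-\alpha$, bounded below by
$c(1+|k|)^{-\alpha}$. If $|a|=|a'|$, then $x^a\partial^{a'}v_1$ is given by the
same integral as $v_1$ with another test function in place of $\psi*\psi$. It is
therefore continuous, with Fourier transform $O((1+|k|)^{-\alpha})$.

\subsection{The partition function}
Let ${\bf m}(y)=(y^a-\int_Qx^adx)_{1\le|a|\le m}$.

\begin{lemma}\label{mom}
There is an $n_0$ such that for $n\ge n_0$ independent uniform points $y_i$ of
$Q$, the sum $\sum_i{\bf m}(y_i)$ has a continuous density $\pi_n\le C$, and
$\pi_n(z)\ge e^{-Cn}$ for $|z|\le cn$.
\end{lemma}

\begin{proof}
The multidimensional van der Corput estimate \cite{CCW} states that
$|\int_Qe^{i\xi\cdot{\bf m}}|\le C|\xi|^{-1/m}$. So a fixed power of the
characteristic function is integrable. This gives continuity, the upper bound,
and by the local limit theorem $\pi_n(0)>0$ for large $n$. Choose $n_0$ and
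$\delta>0$ with $\pi_n\ge\delta$ on $B_\delta$ for $n_0\le n<2n_0$. Split $n$
points into $j=\lfloor n/n_0\rfloor$ groups of such sizes. If $|z|\le j\delta/2$,
restrict the sum over the first $i$ groups to lie within $\delta/4$ of $iz/j$,
for each $i<j$. This gives $\pi_n(z)\ge\delta^j|B_{\delta/4}|^{j-1}$.
\end{proof}

\begin{proposition}\label{stab}
$e^{-CN}\le Z_N\le1$.
\end{proposition}

\begin{proof}
Since $H\ge0$, it suffices to show that for large $N$ independent uniform points
have $H\le CN$ with probability at least $e^{-CN}$.

Starting from $LQ$, cut each box of volume $n$ across its longest side into boxes
of volumes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Stop at the last
generation in which all volumes are at least $n_0$, and call its boxes the
leaves. Aspect ratios never exceed $3$. A box $B$ at height $h(B)$ above the
leaves thus has diameter comparable to $2^{h(B)/d}$. With probability at least
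$N!/N^N\ge e^{-N}$ every leaf is neutral, and we condition on this.

Let $z(B)$ be the vector of moments of $\nu|_B$ of orders $1,\dots,m$ about the
centre of $B$. By Lemma \ref{mom} and an affine change of variables, the vectors
of the leaves are independent, with densities bounded below on a fixed ball
$B_\delta$. If $B$ has children $B',B''$, then $z(B)=A'z(B')+A''z(B'')$. Here
$A',A''$ are unipotent, and they and their inverses have norm at most $C^{h(B)}$.
So the vectors of the root and of all first children are coordinates with unit
Jacobian.

Put $\epsilon_h=\delta A^{-h^2}$ with $A$ large. Require
$|z(B')|\le\epsilon_{h(B)}$ for each first child $B'$ of a box $B$, and
$|z(B)|\le\epsilon_{h(B)}$ for the root. Downward induction gives
$|z(B)|\le\epsilon_{h(B)}$ for every box. The requirement therefore has
probability at least $\exp(-CN\sum_h2^{-h}(1+h^2))\ge e^{-CN}$.

It remains to estimate (\ref{scales}) on this event. For $t\le1$ the inner
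integral is at most $CNt^{-d}$. For $1\le t\le L^2$, expand $\psi_t(x-\cdot)$ to
order $m$ in each box of a generation with diameters comparable to $\sqrt t$.
This gives $|\psi_t*\nu|\le Ct^{-(m+1)/2}$. For $t>L^2$ the same bound follows
from $|\psi_t*\nu|\le\sum_{k\ne0}|\hat\psi(tk)|\le C(L/t)^{m+1}$. Since
$d<\alpha<m+1$, we obtain $H\le CN$.
\end{proof}

It follows that
\begin{equation}\label{tailH}
P_N(H\ge h)\le e^{CN-\beta h},\qquad \E H\le CN .
\end{equation}
Also $P_N$ has relative entropy at most $CN$ with respect to the Poisson process
on the torus. By stationarity and superadditivity, its restriction to a fixed
cube has relative entropy bounded independently of $N$. The densities of these
restrictions are thus uniformly integrable, hence weakly precompact in $L^1$. As
in \cite{GZ}, a diagonal argument produces limit states. They are stationary and
locally absolutely continuous with respect to the Poisson process, hence simple.

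\subsection{The rescaled charge and its potential}
For a distribution $\mu$ put $\mu_\ell(f)=\ell^{-d}\mu(f(\cdot/\ell))$. Thus
$\nu_\ell=\rho_\ell-dx$, where $\rho_\ell$ has mass $\ell^{-d}$ at each point
$x_j/\ell$. Let $\X$ be the Hilbert space of distributions with norm
$$\|\mu\|=\|\omega\mu\|_{H^{-\sigma}},\qquad\omega(x)=(1+|x|^2)^{-\alpha}.$$
We have $|\mu(f)|\le\|\mu\|\,\|f/\omega\|_{H^\sigma}$. Since $\sigma>d/2$,
measures satisfy $\|\mu\|\le C|\mu|(\omega)$. Dilations by factors in $[1/2,2]$
are uniformly bounded on $\X$.

Fix a radial $\varphi$ with $\hat\varphi\in C_c^\infty(B_1)$ equal to $1$ on
$B_{1/2}$, and put $D_t=t^{-d}\varphi(\cdot/t)*\nu$. The norm $\|\mu\|$ is
equivalent to the Littlewood--Paley norm of $B^{-\sigma}_{2,2}$ computed in
$L^2(\omega^2dx)$ \cite[\S4.2.2]{ET}. Hence
\begin{equation}\label{LP}
\|\nu_\ell\|^2\le C\sum_{t=\ell,\,\ell/2,\,\ell/4,\dots}(t/\ell)^\alpha
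\int\omega(y)^2D_t(\ell y)^2dy .
\end{equation}
Now $\sum_tt^\alpha\hat\varphi(tk)^2\le C|k|^{-\alpha}$. So Parseval's formula,
stationarity and (\ref{tailH}) give
\begin{equation}\label{crude}
\E\|\nu_\ell\|^2\le C\ell^{-\alpha},\qquad\qquad
\|\nu_\ell\|^2\le C_a\ell^{-\alpha}H/N\quad\mbox{if }\ell\ge aL .
\end{equation}

Let $F(x,y)$ be the integral $\int_1^\infty t^{\alpha-1}(\psi_t*\psi_t)(x-y)\,dt$
with the Taylor polynomial of degree $m$ at $y=0$ subtracted from the integrand.
For bounded $y$ the new integrand and its derivatives are $O(t^{\alpha-d-m-2})$,
and they vanish unless $t\ge|x|-C$. So $F$ and its derivatives are
$O((1+|x|)^{\alpha-d-m-1})$. Define the potential of $\mu\in\X$ by
$$\phi_\mu=v_1*\mu+\phi_\mu^>,\qquad\phi_\mu^>(y)=\mu(F(\cdot,y)).$$
The map $\mu\mapsto\phi_\mu$ is continuous from $\X$ to $H^\sigma_{\rm loc}$, and
$\mu\mapsto\phi^>_\mu$ is continuous from $\X$ to $C^\infty$. For balanced
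$g\in C_c^\infty$,
\begin{equation}\label{dual}
\int g\,\phi_\mu\,dx=\mu(Vg),\qquad\widehat{Vg}=|k|^{-\alpha}\hat g,
\end{equation}
and $Vg$ is smooth with $|Vg|\le C\omega$.

The true potential on the torus is $\lim_Rv_R*\nu$. At the point $\ell y$ it
equals $\ell^\alpha\phi_{\nu_\ell}(y)$ plus a polynomial in $y$ of degree at most
$m$. Suppose that $\ell\le L$, and that the particles in $\ell Q$ are moved so
that $\rho_\ell|_Q$ changes by a balanced measure $g$. The periodic extension of
$g$ has norm at most $C\|g\|_{H^{-\sigma}}$ in $\X$, because $\omega$ is summable
over the period lattice. Expanding the quadratic form (\ref{H}), we see that the
new energy $H'$ satisfies
\begin{equation}\label{change}
H'-H\le\ell^{d+\alpha}\big(g(\phi_{\nu_\ell})+C\|g\|_{H^{-\sigma}}^2\big).
\end{equation}

\section{Large fluctuations of the density}
\begin{proposition}\label{ld}
For $\ell\ge1$ and $\ell^{-1/20}\le\epsilon\le1$,
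$$P_N(\|\nu_\ell\|>\epsilon)\le C\exp(-c\epsilon^4\ell^{d+\alpha}).$$
\end{proposition}

We first show that a typical configuration is close to electrostatic equilibrium
under balanced moves. We then show that such a configuration is nearly uniform at
one scale if it is nearly uniform at all larger scales.

Call $\nu\in\X$ \emph{admissible} if $\rho=\nu+dx$ is a positive measure. Fix
$\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on $Q/2$. For a small
$\epsilon_0$ and admissible $\nu$ with $\|\nu\|\le\epsilon_0$, the Gram matrix in
$L^2(\chi\rho)$ of the monomials of degree at most $m$ has a bounded inverse. Let
$\Phi_\nu$ be $\phi_\nu$ minus its orthogonal projection onto their span. The
projection has coefficients at most $C\sup_Q|\phi_\nu|$, so
$\|\Phi_\nu\|_{H^\sigma(2Q)}\le C\|\nu\|$. Reducing $\epsilon_0$, we may assume
$|\Phi_\nu|\le1/2$ on $Q$. In equilibrium $\Phi_\nu$ would be nonnegative and
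would vanish on the particles. We measure the failure of this by the defect
$$\df(\nu)=\int_Q(\Phi_\nu)_-\,dx+\int_Q(\Phi_\nu)_+\,d\rho .$$

\subsection{The defect is small}
\begin{lemma}\label{defect}
There is an $\ell_0$ such that for $\ell_0\le\ell\le L$ and
$\ell^{-1/5}\le\eta\le1$,
$$P_N\big(\|\nu_\ell\|\le\epsilon_0,\ \df(\nu_\ell)\ge\eta\big)\le
\exp(-c\eta^2\ell^{d+\alpha}).$$
\end{lemma}

\begin{proof}
Let $K$ resample the particles in $\ell Q$ uniformly, conditionally on their
moments up to order $m$. It preserves the uniform measure, so
\begin{equation}\label{one}
\E\int e^{-\beta(H'-H)}dK=1 .
\end{equation}
We bound the inner integral below on the event in question.

Write $\Phi=\Phi_{\nu_\ell}$, and let $n\le C\ell^d$ be the number of particles
in $\ell Q$. On $Q$ put
$$g=(1_{\{\Phi<0\}}+\eta)\,dx-1_{\{\Phi>0\}}\rho_\ell-q\chi\rho_\ell,$$
where the polynomial $q$ of degree at most $m$ makes $g$ balanced. Then
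$|q|\le C$. Since $\Phi$ is orthogonal to $q$, we have $g(\Phi)\le-\eta/2$. For a
small constant $\tau$, the measure $\mu=\rho_\ell|_Q+\tau\eta g$ satisfies
$\mu\ge\tau\eta^2dx$ on $Q$. Put $n_2=\lceil\tau^2\eta^2\ell^d\rceil$ and
$n_1=n-n_2$. For large $\ell$, the measure $\mu^*=\mu-n_2\ell^{-d}dx$ on $Q$ is
positive, with mass $n_1\ell^{-d}$.

Point masses have a constant norm in the Hilbert space $H^{-\sigma}$. Independent
sampling from $\mu^*$ therefore shows that some $y_1,\dots,y_{n_1}\in Q$ satisfy
\begin{equation}\label{sample}
\Big\|\ell^{-d}\sum_{i\le n_1}\delta_{y_i}-\mu^*\Big\|_{H^{-\sigma}}\le
C\ell^{-d/2}.
\end{equation}
The map $y\mapsto\delta_y$ is H\"older continuous. So (\ref{sample}) persists
when each $y_i$ moves within its cell in a fixed partition of $Q$ into cubes of
side about $\ell^{-C}$. Let $A$ be the event that the first $n_1$ resampled
particles lie in these cells. The other $n_2$ particles are unrestricted, and
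serve to restore the moments.

By (\ref{sample}), the sum of ${\bf m}$ over those $n_2$ particles has to take a
value of size $O(\ell^{d/2})$. This is $o(n_2)$, because $\eta^2\ge\ell^{-2/5}$.
Lemma \ref{mom}, used as a lower bound for $\pi_{n_2}$ and an upper bound for
$\pi_n$, gives $K(A)\ge\exp(-C\ell^d\log\ell)$. There are only finitely many
possible events $A$, so this holds almost surely.

On $A$ the change in $\rho_\ell|_Q$ is balanced. It differs from $\tau\eta g$ by
at most $C\tau^2\eta^2$ in $H^{-\sigma}$, with $C$ independent of $\tau$ once
$\ell$ is large. By (\ref{change}),
$$H'-H\le\ell^{d+\alpha}(-\tau\eta^2/2+C\tau^2\eta^2)\le
-\tau\eta^2\ell^{d+\alpha}/4$$
if $\tau$ is small. Since $\eta^2\ell^\alpha\ge\ell^{3/5}$, the inner integral in
(\ref{one}) is at least $\exp(c\eta^2\ell^{d+\alpha})$. Markov's inequality
completes the proof.
\end{proof}

\subsection{From large scales to small}
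\begin{lemma}\label{step}
There is an integer $J\ge1/\epsilon_0$ with the following property. Let $\nu$ be
admissible and $0<\epsilon\le1/J$. If
$$\|\nu_{2^j}\|\le2^{-j/20}\epsilon\quad(j\ge1),\qquad
\df(\nu_{2^j})\le\epsilon^2/J\quad(1\le j\le J),$$
then $\|\nu\|\le\epsilon$.
\end{lemma}

\begin{proof}
Whenever the defect is defined,
\begin{equation}\label{key}
\nu(\chi^2\Phi_\nu)+\int\chi^2|\Phi_\nu|\,dx
=\int\chi^2\Phi_\nu\,d\rho+2\int\chi^2(\Phi_\nu)_-\,dx\le2\df(\nu),
\end{equation}
and $|\nu(\chi^2\Phi_\nu)|\le C\|\nu\|^2$.

Suppose there are counterexamples $(\nu^J,\epsilon_J)$ with $J\to\infty$. Put
$\mu^J=\nu^J/\epsilon_J$, so that $1<\|\mu^J\|\le C$. Along a subsequence $\mu^J$
converges weakly in $\X$ to some $\mu$, and $\|\mu_{2^j}\|\le2^{-j/20}$.

We first show that $\mu=0$. For fixed $j\ge1$, (\ref{key}) shows that the
function $\Phi$ belonging to $\nu^J_{2^j}$ is $O(\epsilon_J^2)$ in $L^1(Q/2)$.
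Divide by $\epsilon_J$ and use (\ref{dual}). We find that $\mu_{2^j}(Vg)=0$ for
all balanced $g\in C_c^\infty(Q/2)$. As $j$ is arbitrary, $\mu(Vg)=0$ for all
balanced $g\in C_c^\infty$. Take $g=\Delta^nh$. For large $n$ the map
$h\mapsto V\Delta^nh$ is continuous from the Schwartz space to $\omega H^\sigma$,
so $\mu(V\Delta^nh)=0$ for all Schwartz $h$. Thus $\hat\mu$ is supported at the
origin, and $\mu$ is a polynomial. Since $\|\mu_{2^j}\|\to0$, it vanishes.

Next we show that the convergence is strong. Fix $j\ge1$, and write
$\lambda^J=\mu^J_{2^j}$, which tends weakly to $0$. Then $\phi^>_{\lambda^J}\to0$
in $C^\infty$, and $\phi_{\lambda^J}\to0$ uniformly on $Q$ by the compact Sobolev
embedding. Hence $\Phi/\epsilon_J-v_1*\lambda^J\to0$ in $C^\infty$. Dividing
(\ref{key}) by $\epsilon_J^2$ gives
$$\limsup_J\ \lambda^J\big(\chi^2\,(v_1*\lambda^J)\big)\le0 .$$
The commutator of multiplication by $\chi$ with convolution by $v_1$ has order
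$-\alpha-1$ and a compactly supported kernel. It is therefore compact from $\X$
to $H^\sigma$. So the last expression differs by $o(1)$ from
$(\chi\lambda^J)(v_1*(\chi\lambda^J))\ge c\|\chi\lambda^J\|^2_{H^{-\sigma}}$.
Thus $\chi\mu^J_{2^j}\to0$ in $H^{-\sigma}$.

Finally, take a dyadic partition of unity whose $j$th member is supported in
$2^jQ/2$. Undoing a dilation by $2^j$ multiplies the $H^{-\sigma}$ norm by at
most $2^{jb}$, while $\omega$ contributes $2^{-2\alpha j}$. Therefore
$$\|\mu^J\|\le C\sum_{j\ge1}2^{-j(2\alpha-b)}\|\chi\mu^J_{2^j}\|_{H^{-\sigma}}.$$
The right side tends to $0$ by dominated convergence, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ld}]
By adjusting the constants we may assume that $\ell$ is large and
$\epsilon\le1/J$. Put $t_j=2^j\ell$ and $\varepsilon_j=2^{-j/20}\epsilon$, so
that $\varepsilon_j\ge t_j^{-1/20}$. Suppose $\|\nu_\ell\|>\epsilon$. By
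(\ref{crude}) there is a largest $j\ge0$ with $\|\nu_{t_j}\|>\varepsilon_j$.

If $2^Jt_j>L$, then (\ref{crude}) gives $H\ge cN\epsilon^2\ell^\alpha$. Since
always $H\le CNL^\alpha$, this forces $N\ge c\epsilon^2\ell^d$. By (\ref{tailH})
this case has probability at most $\exp(-c\epsilon^4\ell^{d+\alpha})$.

Otherwise, Lemma \ref{step} gives an $i\in\{1,\dots,J\}$ with
$\df(\nu_{t_{i+j}})>\varepsilon_j^2/J$, while
$\|\nu_{t_{i+j}}\|\le\epsilon_0$. For large $\ell$ we have
$\varepsilon_j^2/J\ge t_j^{-1/5}$, so Lemma \ref{defect} bounds the probability
by $\exp(-c\varepsilon_j^4t_j^{d+\alpha})$. It remains to sum over $i$ and $j$.
\end{proof}

\subsection{Consequences}
If $B_\ell$ is empty then $\|\nu_\ell\|\ge c$. If $\|\nu_\ell\|\le1$ then
$\rho(B_1)\le C\ell^d$. Proposition \ref{ld} thus gives the bound on the hole
probability, and bounds all moments of $\rho(B_1)$ uniformly in $N$. These facts
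pass to limit states, and Theorem \ref{t1} follows.

By stationarity and $\|\nu_\ell\|\le C|\nu_\ell|(\omega)$, every moment of
$\|\nu_\ell\|$ is bounded uniformly in $\ell\ge1$. The Cauchy--Schwarz inequality
then gives
\begin{equation}\label{bad}
\E\big[\|\nu_\ell\|^n;\ \|\nu_\ell\|>\ell^{-1/20}\big]\le C_ne^{-c\ell}.
\end{equation}
Also, the part of $\nu_\ell$ outside $B_R$ tends to $0$ in $\X$ as $R\to\infty$,
in every moment and uniformly in $N$. Suppose that $\Psi$ is a functional on $\X$
whose local Lipschitz constant grows polynomially, and that $T$ is bounded and
local. It follows that $\E[T\Psi(\nu_\ell)]$ converges to its value in the limit
state. We use this below without further comment.

\section{The structure factor and fluctuation formulas}
\subsection{A flow conserving the multipole moments}
Let $u\in C_c^\infty(Q;\R^d)$ have balanced components, and put $g=-\dv u$ and
$f=Vg$. Moving the particles along $u$ would change their moments slightly, so we
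correct it. We seek a vector $q$ of polynomials of degree at most $m$ such that
$(u-\chi q)\rho$ is balanced. This is a linear system whose coefficients are
affine in a finite list ${\bf z}=(\nu(h_1),\dots,\nu(h_n))$, with
$h_j\in C_c^\infty(Q)$. For small ${\bf z}$ it has a unique solution, which is
smooth in ${\bf z}$ and vanishes at ${\bf z}=0$. Multiplying $u-\chi q$ by a
smooth cutoff in ${\bf z}$, we obtain a field
$$w_\nu=\sum_ic_i({\bf z})\,u_i,\qquad c_i\in C_c^\infty(\R^n),\quad
u_i\in C_c^\infty(Q;\R^d),$$
where the sum is finite, $w_0=u$, and $w_\nu\rho$ is balanced for every $\nu$.

For $1\le\ell\le L$, let $U$ be the smooth vector field on configurations which
moves each rescaled particle $y=x/\ell\in Q$ with velocity $w_{\nu_\ell}(y)$. The
same definition applies to infinite configurations. By a \emph{cylinder function}
we mean a smooth function, with bounded derivatives, of finitely many $\nu(h)$
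with $h\in C_c^\infty$.

\begin{lemma}\label{ward}
Under $P_N$, for every continuous $G$ with $UG$ continuous,
\begin{equation}\label{W}
\E[UG]=\E[G\,\xi_\ell],\qquad
\xi_\ell=\beta\ell^{d+\alpha}\big(\nu_\ell(f)+\mathcal R_\ell\big),\qquad
|\mathcal R_\ell|\le C\big(\|\nu_\ell\|^2+\ell^{-\alpha}\big).
\end{equation}
In a limit state, $\E[T\,UG]=\E[TG\,\xi_\ell]$ for every cylinder function $G$
and every bounded function $T$ of the configuration outside $\ell Q$.
\end{lemma}

\begin{proof}
Integration by parts along the flow gives the identity with
$\xi_\ell=\beta\,UH-\dv U$. Here
\begin{equation}\label{divU}
\dv U=\ell^d\rho_\ell(\dv w_{\nu_\ell})+
\sum_{i,j}\partial_jc_i({\bf z})\,\rho_\ell(u_i\cdot\nabla h_j),
\end{equation}
which is $O(\ell^d(1+\|\nu_\ell\|))$ and can be absorbed in $\mathcal R_\ell$.
Because $w_\nu\rho$ is balanced, the polynomial part of the potential does no
work. Hence $UH=\ell^{d+\alpha}\Gamma(\nu_\ell)$, where
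$\Gamma=\sum_ic_i({\bf z})\Gamma_i$ and
\begin{equation}\label{Gamma}
\Gamma_i(\nu)=\frac12\iint\nabla v_1(x-y)\cdot(u_i(x)-u_i(y))\,d\rho(x)d\rho(y)
+\int u_i\cdot\nabla\phi_\nu^>\,d\rho .
\end{equation}

The first kernel is a sum of terms of the form
\begin{equation}\label{kernel}
(x^a\partial^{a'}v_1)(x-y)\,A(x,y),\qquad|a|=|a'|,\quad
A\in C_c^\infty(\R^{2d}).
\end{equation}
Any such kernel is continuous and defines a bounded bilinear form on $\X$. To see
the second point, write $A$ as a Fourier integral of the products
$\theta(x)e^{ik\cdot x}\theta(y)e^{ik'\cdot y}$, with a fixed cutoff $\theta$.
Then use the Fourier bound of Section 2.1 and
$\|\theta e^{ik\cdot x}\mu\|_{H^{-\sigma}}\le C(1+|k|)^\sigma\|\mu\|$. The second
term in (\ref{Gamma}) is a bounded bilinear form in $(\nu,\rho)$ by Section 2.3.

Substituting $\rho=dx+\nu$ and using $\int\nabla v_1=0$ gives
$\Gamma_i(\nu)=-\int\phi_\nu\dv u_i\,dx+O(\|\nu\|^2)$. The $c_i$ are bounded and
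Lipschitz, and $w_0=u$. So (\ref{dual}) gives $\Gamma(\nu)=\nu(f)+O(\|\nu\|^2)$,
which proves (\ref{W}).

The function $\xi_\ell$ of $\nu_\ell$ does not depend on $N$. If $T$ is local, it
is constant along the flow for large $N$, and the identity with $T$ passes to the
limit. A monotone class argument gives general $T$.
\end{proof}

In the infinite system, cutting off $h$ far away does not change $U\nu(h)$. The
identity therefore extends to functions of $\nu(h)$ with $h$ smooth and
$|h|\le C\omega$.

\subsection{The sum rule}
We treat the torus and the infinite system together. Let $\lambda$ be Lebesgue
measure in the infinite system, and $(2\pi)^dN^{-1}\sum_{k\ne0}\delta_k$ on the
torus. In both cases $\lambda(B_\kappa)\le C\kappa^d$. Write $\|\cdot\|_2$ for
the norm in $L^2$ of the probability measure, and put
$A_\ell=\{1/4<\ell|k|<1\}$.

Take $u=-\nabla\Delta^m\psi$. Then $\hat g$ is real and
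$|\hat g(\ell k)|\ge c$ on $A_\ell$. Let $G=\nu(h)$, where
$\hat h\in C_c^\infty(A_\ell)$ and $|\hat h|\le1$. Then
\begin{align*}
UG&=\frac{\ell^d}{(2\pi)^d}\int\hat h(k)\,
\rho_\ell\big(w_{\nu_\ell}\cdot\nabla e^{i\ell k\cdot y}\big)\,d\lambda
=\frac{\ell^d}{(2\pi)^d}\int\hat h(k)\big(\hat g(\ell k)+O(\|\nu_\ell\|)\big)
d\lambda,\\
\E[G\,\nu_\ell(f)]&=\frac1{(2\pi)^d}\int\hat h(k)\,|\ell k|^{-\alpha}
\hat g(\ell k)\,dS,
\end{align*}
and $\|G\|_2\le S(A_\ell)^{1/2}$. Insert these in (\ref{W}) and take the supremum
over $h$. We obtain
\begin{equation}\label{shell}
\int_{A_\ell}\big|dS-\beta^{-1}|k|^\alpha d\lambda\big|\le
C\big(\ell^{-2b}\,\E\|\nu_\ell\|+\|\mathcal R_\ell\|_2\,S(A_\ell)^{1/2}\big).
\end{equation}
On the torus this is trivial for $\ell>L$, since $A_\ell$ then contains no modes.
In particular, for all $\ell\ge1$,
\begin{equation}\label{shell2}
S(A_\ell)\le C\big(\ell^{-2b}+\|\mathcal R_\ell\|_2^2\big).
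\end{equation}
The remainder is quadratic in the charge, and this lets us close the estimate.

\begin{proposition}\label{boot}
Uniformly in $N$, for $\ell\ge1$ and $\kappa>0$,
\begin{equation}\label{main}
\big(\E\|\nu_\ell\|^4\big)^{1/2}\le C\ell^{-b-\gamma},\qquad
S(B_\kappa)\le C\kappa^{d+\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
On a given torus $M=\sup_{\ell\ge1}\ell^bS(B_{1/\ell})^{1/2}$ is finite. For
$t\ge1$ we have $\|D_t(0)\|_2\le CMt^{-b}$ and $|D_t(0)|\le C\|\nu_t\|$. So
(\ref{bad}) gives
$$\|D_t(0)^2\|_2\le Ct^{-1/20}\|D_t(0)\|_2+Ce^{-ct}\le C(M+1)t^{-b-\gamma}.$$
For $t<1$ we have $\int_Q|D_t|\le C|\nu|(\omega)$ and
$\sup_Q|D_t|\le Ct^{-d}|\nu|(\omega)$, so $\|\int_QD_t^2\|_2\le Ct^{-d}$. Apply
Minkowski's inequality and stationarity to (\ref{LP}). The terms with $t<1$
contribute $O(\ell^{-\alpha})$. Since $b+\gamma<\alpha$, we get
$$\big(\E\|\nu_\ell\|^4\big)^{1/2}+\|\mathcal R_\ell\|_2\le
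C(M+1)\ell^{-b-\gamma}.$$
Summing (\ref{shell2}) over the scales $2^j\ell$, $j\ge0$, now gives
$$\ell^bS(B_{1/\ell})^{1/2}\le C+C(M+1)\ell^{-\gamma}.$$
The right side is at most $C+M/2$ once $\ell$ exceeds a constant. For the
remaining $\ell$, and for $\kappa\ge1$, use $S(B_\kappa)\le C\kappa^\alpha$,
which follows from $\E H\le CN$. Hence $M\le C$.
\end{proof}

Both bounds (\ref{main}) pass to limit states. Then (\ref{shell}) is at most
$C\ell^{-2b-\gamma}$, and $S$ has no atom at the origin. Summing over dyadic
shells proves (\ref{sum}). The same estimate holds on the torus, with $\lambda$
in place of $dk$.

The indicator function of $B_\ell$ has squared Fourier transform at most
$C\ell^{d-1}|k|^{-d-1}$. Now $\int|k|^{-d-1}dS$ converges at the origin because
$\alpha>1$. It converges at infinity because the spectral measure of a locally
square integrable stationary point process is translation bounded. This gives the
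bound on the number variance.

\subsection{Linear statistics}
Put $Y_\ell(f)=\ell^b\nu_\ell(f)=\ell^{(\alpha-d)/2}\nu(f(\cdot/\ell))$. By
(\ref{main}), uniformly in $\ell$,
\begin{equation}\label{var}
\E|Y_\ell(f)|^2\le C\sum_{\kappa\in2^{\mathbb Z}}\kappa^{d+\alpha}
\sup_{\kappa/2\le|k|\le\kappa}|\hat f(k)|^2 .
\end{equation}
The convergence of the variance follows from (\ref{sum}), applied shell by shell,
and dominated convergence.

Suppose first that $f=Vg$ is as in Section 4.1, and put
$\Sigma^2=\beta^{-1}\int fg\,dx$. This is the variance in Theorem \ref{t2}. With
$Y=Y_\ell(f)$ we have
$$UY=\ell^b\big(\beta\Sigma^2+O(\|\nu_\ell\|)\big),\qquad
\xi_\ell=\beta\ell^b(Y+\ell^b\mathcal R_\ell).$$
Lemma \ref{ward} with $G=e^{itY}$, together with (\ref{main}), gives
$$\frac d{dt}\E e^{itY}=-t\Sigma^2\,\E e^{itY}+O\big((1+|t|)\ell^{-\gamma}\big).$$
Thus $\E e^{itY}\to e^{-\Sigma^2t^2/2}$.

After a dilation, this covers $f=V\Delta^{m+1}h$ for every real
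$h\in C_c^\infty$. These functions approximate any real Schwartz $f$ in the
seminorm given by the right side of (\ref{var}). Indeed, we may first restrict
$\hat f$ smoothly to an annulus, then write $f=V\Delta^{m+1}h$ with $h$ Schwartz,
and finally cut off $h$. The seminorm also controls the limiting variance. This
completes the proof of Theorem \ref{t2}.

\section{Multipole moments and the conditional distribution}
\subsection{The rigid moments}
We follow the method of \cite{GP}. Let $|a|\le p$, and take $R$ with
$\Lambda\subset RQ/2$. Put
$$f_n(x)=\frac{x^a}n\sum_{j=1}^n\chi\Big(\frac x{2^jR}\Big),$$
so that $f_n=x^a$ on $\Lambda$. For every $r$,
$$|\hat f_n(k)|\le\frac{C_r}n\sum_{j=1}^n(2^jR)^{d+|a|}(1+2^jR|k|)^{-r}.$$
This is $O(n^{-1}|k|^{-d-|a|})$ on the $n$ shells between $1/(2^nR)$ and $1/R$.
Each of them contributes $O(n^{-2}\kappa^{\alpha-d-2|a|})$ to (\ref{var}), and
the remaining shells form two geometric tails. Since $2|a|\le\alpha-d$, we get
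$\E|\nu(f_n)|^2\le C/n$. Hence
$$\int_\Lambda x^a\,d\rho=\lim_{n\to\infty}\Big(\int f_n\,dx-
\int_{\Lambda^c}f_n\,d\rho\Big)\quad\mbox{in }L^2,$$
and the right side depends only on the configuration outside $\Lambda$.

\subsection{The Gibbs property and tolerance}
Let $K(\rho,d\rho')$ now resample the configuration in $\Lambda$ from the Poisson
law, conditionally on its moments up to order $p$ only. For such a pair put
$$W_R(\rho,\rho')=\frac12\iint v_R(x-y)\,
\big(d\rho'(x)d\rho'(y)-d\rho(x)d\rho(y)\big).$$
This is a finite sum, and it is antisymmetric in the pair. The \emph{relative
energy} is $W=\lim_jW_{2^j}$. We show that it exists.

Put $\vartheta=2p+2+d-\alpha$, which is positive, and let $R\ge1$. On a large
torus,
$$H'-H-W_R=g(\phi^R)+\frac1{2(2\pi)^d}\int(|k|^{-\alpha}-\hat v_R)|\hat g|^2
d\lambda .$$
Here $g=(\rho'-\rho)|_\Lambda$, and $\phi^R$ is obtained from $\nu$ by the
Fourier multiplier $|k|^{-\alpha}-\hat v_R$. With $n=\rho(\Lambda)$ and a ball
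$B\supset\Lambda$, Taylor's formula gives
$$|\hat g(k)|\le Cn|k|^{p+1},\qquad|g(\phi^R)|\le Cn\sup_B|\nabla^{p+1}\phi^R| .$$
By (\ref{trunc}), the integral above is at most $Cn^2R^{-\vartheta}$. By the
Sobolev inequality, (\ref{trunc}) and (\ref{main}),
$$\E\sup_B|\nabla^{p+1}\phi^R|^2\le C\int|k|^{2p+2}(1+|k|)^{2d}
(|k|^{-\alpha}-\hat v_R)^2dS\le CR^{-\vartheta}.$$
So for all large $N$,
\begin{equation}\label{approx}
\iint|H'-H-W_R|\,dK\,dP_N\le CR^{-\vartheta/2}.
\end{equation}
Since $W_R$ is local, a limit state $P$ satisfies
$\iint|W_{2R}-W_R|\,dK\,dP\le CR^{-\vartheta/2}$. Thus $W$ exists and is finite
almost surely under $P\otimes K$.

The measure $(1+e^{\beta(H'-H)})^{-1}P_N(d\rho)K(\rho,d\rho')$ is symmetric in
$\rho$ and $\rho'$. Test this against a bounded local function. Replace $H'-H$ by
$W_R$ using (\ref{approx}), let $N\to\infty$, and then let $R\to\infty$. We find
that
$$\frac{P(d\rho)K(\rho,d\rho')}{1+e^{\beta W(\rho,\rho')}}$$
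is symmetric. Condition on the exterior configuration and on the moments, which
$\rho$ and $\rho'$ share. Then $K$ becomes a fixed measure. If $\Pi$ is the
conditional law under $P$, the measure
$(1+e^{\beta W})^{-1}\Pi(d\rho)K(d\rho')$ is symmetric. Its weight is almost
surely positive, so its two equal marginals are equivalent to $\Pi$ and to $K$
respectively. Hence $\Pi$ and $K$ are equivalent. The antisymmetry of $W$ then
gives
$$\frac{d\Pi}{dK}(\rho')\Big/\frac{d\Pi}{dK}(\rho)=e^{-\beta W(\rho,\rho')}.$$
By Section 5.1 the conditioning on the moments is redundant. This proves Theorem
\ref{t3}.

\section{The ergodic components}
\subsection{Arbitrary dimension}
Let $P$ be a limit state. Up to null sets, the invariant $\sigma$-field
$\mathcal I$ of a stationary process is contained in the tail $\sigma$-field.
Almost every component therefore has the same conditional laws as $P$ in all the
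balls $B_n$, $n\in\mathbb N$. Theorem \ref{t3} holds for it in these balls, and
so in every bounded Borel set by further conditioning.

Next take $T$ to be $\mathcal I$-measurable in Lemma \ref{ward}. This shows that
almost every component satisfies (\ref{W}) for rational $\ell$, for countably
many prescribed $u$, and for a countable dense set of cylinder functions, hence
for all of them. Its particle counts have all moments. By (\ref{main}),
$$\sum_{j\ge0}2^{j(2b+\gamma)}\E\|\nu_{2^j}\|^4<\infty .$$
So almost every component satisfies the first bound in (\ref{main}) with
$\gamma/2$ in place of $\gamma$. This forces unit density and $S(\{0\})=0$. The
second bound in (\ref{main}) follows from (\ref{shell2}) and translation
boundedness. The proof of Theorem \ref{t2} now applies. It needs only countably
many $u$, and the restriction to rational $\ell$ is removed by the continuity of
$\ell\mapsto Y_\ell(f)$ in $L^2$.

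\subsection{Absence of positional order in the plane}
Let $d=2$. We adapt the argument of Mermin \cite{Me}, in the spirit of
\cite{FP,Leb}. Fix a unit vector $e$. Choose a balanced $h\in C_c^\infty(Q)$
which is linear near the origin, in such a way that $u=\nabla^\perp h$ equals $e$
there. Then $u$ has balanced components and $\dv u=0$.

\begin{lemma}\label{fisher}
For this $u$, every limit state satisfies $\E\xi_\ell^2\le C\ell^2$.
\end{lemma}

\begin{proof}
Work on a torus with $L\ge4\ell$, and write $w=w_{\nu_\ell}$. We differentiate
$\Gamma$ along the flow. There are three kinds of terms.
\begin{itemize}
\item The entries of ${\bf z}$ have derivatives $\rho_\ell(w\cdot\nabla h_j)$.
\item The first kernel in (\ref{Gamma}) is acted on by
$w(x)\cdot\nabla_x+w(y)\cdot\nabla_y$. The result is again a sum of kernels of
the form (\ref{kernel}).
\item In the second term of (\ref{Gamma}), the integrand is differentiated along
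$w$, and $\phi^>(y)$ changes at the rate
$\rho_\ell(\tilde w\cdot\nabla_xF(\cdot,y))$. Here $\tilde w$ is the periodic
extension of $w$.
\end{itemize}
Thus $U\Gamma=\Psi(\nu_\ell)$, where $\Psi$ is a finite sum of $C_c^\infty$
functions of ${\bf z}$ times continuous polynomials on $\X$ of degree at most
three. The bounds are uniform in $L/\ell$. Moreover $\Psi(0)=0$, because the flow
of $w_0=u$ preserves Lebesgue measure. Therefore
$$|\Psi(\nu)-\Psi'(0)\nu|\le C(\|\nu\|^2+\|\nu\|^3).$$
The linear term has mean zero by stationarity. So (\ref{crude}) and (\ref{bad})
give $|\E\,U\Gamma|\le C\ell^{-\alpha}$. By (\ref{divU}), we also have
$|U\dv U|\le C\ell^d(1+\|\nu_\ell\|)^2$. Taking $G=\xi_\ell$ in (\ref{W}),
$$\E\xi_\ell^2=\beta\ell^{d+\alpha}\,\E\,U\Gamma-\E\,U\dv U\le C\ell^d=C\ell^2 .$$
Now let $N\to\infty$.
\end{proof}

Along a sequence $\ell\to\infty$, the variables $\xi_\ell/\ell$ converge weakly
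in $L^2(P)$ to some $\xi$. On a fixed bounded set, $\ell^{-1}U$ moves the
particles with velocity $e+O(\|\nu_\ell\|)$. For a bounded cylinder function $G$
we thus have $\ell^{-1}UG\to\partial_eG$ in $L^1$, where $\partial_e$ is the
derivative under translation of the whole configuration. Lemma \ref{ward} gives
$$\E[T\,\partial_eG]=\E[TG\,\xi]$$
for every bounded tail variable $T$. With $T=1$ the left side vanishes by
stationarity. Since the $G$ are dense in $L^2$, we conclude that $\xi=0$.

Hence $\E[T\,\partial_eG]=0$ for all $T$ and $G$. Applied to the translates of
$G$, this shows that $\E[TG]$ is unchanged when $G$ is translated along $e$. As
$e$ is arbitrary, $T$ is almost surely translation invariant. So the tail
$\sigma$-field equals $\mathcal I$ up to null sets.

By backward martingale convergence, the conditional expectation of $G$ given the
exterior of $B_n$ tends almost surely to $\E[G\,|\,\mathcal I]$. The same
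conditional expectations serve for almost every component, and under a component
the limit is constant. Taking a countable dense set of $G$ shows that the tail of
almost every component is trivial. A trivial tail implies mixing, and mixing
excludes atoms of $S$. This proves Theorem \ref{t4}.

\section{Summary}
With periodic boundary conditions, the plasma with interaction $|k|^{-\alpha}$
has infinite volume Gibbs states for every $\alpha>d$ and every temperature. The
prediction (\ref{pred}) of \cite{FH} holds in the form (\ref{sum}), with the
predicted constant. Smooth linear statistics are asymptotically Gaussian. The
rigid multipole moments are those whose alteration would cost infinite energy,
namely those of order at most $(\alpha-d)/2$.

In the plane, the choice $\alpha=2p+3$ gives a mixing process which is rigid to
exactly order $p$, for any $p\ge0$. The fluid with $\alpha=4$ shares the rigidity
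and tolerance of the complex zeros, and at $\beta=16\pi^2/\zeta(3)$ it shares
their Gaussian fluctuation law. Its large holes are much rarer than theirs.

We have not shown that the limit state is unique or isotropic, that
$N^{-1}\log Z_N$ converges, or that $S$ is absolutely continuous near the origin.

\end{document}
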